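# An exact range criterion for the chattering of Legendre extremals under analytic mixed constraints

Claude

*Autonomous unpublished manuscript*

Optimal control problems with real analytic data and mixed state-control equality and inequality constraints are considered. The constraints are assumed to admit an error bound in the control, as they do under Mangasarian–Fromovitz or constant rank conditions. The extremals studied have bounded multipliers and controls with one-sided limits, and satisfy a strengthened Legendre condition. Such an extremal has finitely many junction points if the range of the state Jacobian of the active constraints is contained, uniformly, in the range of their control Jacobian. For time-independent constraints this condition is also necessary. Wherever it fails, a chattering locally optimal process starts, in a suitable analytic problem with the same constraints, two additional states and one additional control.

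Keywords: mixed constraints, junction points, chattering, constant rank, subanalytic sets.

## 1. Introduction

Regularity conditions on mixed constraints are usually compared by asking whether they yield the maximum principle, and many of them do. Multipliers exist under full rank assumptions (de Pinho & Ilchmann, 2002), Mangasarian–Fromovitz conditions (de Pinho & Rosenblueth, 2008) and the bounded slope condition (Clarke & de Pinho, 2010). Further qualifications are given by Li & Ye (2016) and Moreira & de Oliveira (2026).

Andreani *et al.* (2020) introduced two conditions that tolerate redundant constraints. For linear equalities $A(t)x+B(t)u=b(t)$, their condition RC requires $\operatorname{range}A(t)\subset\operatorname{range}B(t)$ and a lower bound on the non-zero singular values of $B(t)$. For non-linear constraints they proposed a constant rank condition, CRC, as an alternative to the Mangasarian–Fromovitz condition.

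RC and CRC share a feature that the Mangasarian–Fromovitz condition lacks: the active constraints have the same rank with respect to $u$ as with respect to $(x,u)$. Since multipliers exist without this feature, one may ask what it says about the optimal processes themselves. We show that a uniform version of it decides whether they can chatter, that is, change their active set infinitely often in finite time.

Finiteness of the set of junction points is commonly assumed in sensitivity analysis and shooting methods; see Malanowski & Maurer (1996) and Bonnans & Hermant (2009). It can fail for bang-bang controls (Fuller, 1963) and for pure state constraints (Robbins, 1980).

On the positive side, Brunovský (1980) treated linear-quadratic problems with polyhedral control sets, and Sussmann (1982) bounded the number of switchings of piecewise analytic vector fields. The closest results we know are the non-Zeno theorems of Pang & Shen (2007) and Shen (2010). Through strong regularity, they apply to extremals that satisfy the strengthened Legendre condition and have linearly independent active control gradients. Han & Pang (2010) treat a class of quasi-variational systems. We know of no converse to these results.

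In this work a *uniform range condition* (URC) is introduced. It imposes the range inclusion of RC, with a bound, on the linearized active constraints, and it allows ranks to vary. Assume analytic data and an error bound in the control. Consider extremals with bounded multipliers and controls with one-sided limits that satisfy a strengthened Legendre condition. We prove the following.

1. Under URC, such an extremal is piecewise analytic, has finitely many junction points and is locally determined by its initial values (Theorem 4.1). This covers RC and CRC for problems without an abstract control constraint.
2. For time-independent constraints, URC fails at a point if and only if, in some analytic problem with these constraints, such an extremal chatters at that point. The same holds with branching in place of chattering (Theorem 5.2). The problems may contain variables that do not enter the constraints.

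In particular, the Mangasarian–Fromovitz condition allows chattering, even in time-invariant convex linear-quadratic problems. The converse also applies when the range inclusion holds at every feasible point and only its uniformity fails.

Section 2 contains preliminaries and Section 3 two technical lemmas. Sufficiency of URC is proved in Section 4. Necessity is proved in Section 5, where the linear case is treated separately.

## 2. Preliminaries

### 2.1. *Notation*

Euclidean and induced norms are denoted by $|\cdot|$. For a matrix $A$, $A^+$ is its pseudo-inverse and $A^I$ consists of its rows with indices in $I$. The letters $C$ and $c_0$ denote positive constants that may change from line to line. A function of $t>0$ is *flat* if it is $O(t^N)$ as $t\downarrow0$ for every $N$.

### 2.2. *Problem statement*

We consider

$$
\begin{array}{ll}
\text{minimize}& l(x(0),x(T))\\
\text{subject to}& \dot x=f(t,x,u),\quad g(t,x,u)\leqslant0,\quad h(t,x,u)=0\ \text{ a.e. in }[0,T],\\
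&(x(0),x(T))\in S,
\end{array}\tag{P}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^k$, $g$ has $m_g$ components and $G=(g,h)$ has $m$ components. A *process* is a pair $(x,u)$, with $x$ absolutely continuous and $u$ measurable, that satisfies the differential equation and the mixed constraints. Put

$$R=|(\max\{g,0\},h)|,\qquad U(t,x)=\{u:R(t,x,u)=0\}.$$

For $u\in U(t,x)$, the active set, which includes the equalities, and the multiplier cone are

$$I(t,x,u)=\{i:G_i(t,x,u)=0\},$$
$$\Lambda(t,x,u)=\{\lambda\in\mathbb R^m:\lambda_i\geqslant0,\ \lambda_ig_i(t,x,u)=0\text{ for }i\leqslant m_g\}.$$

The Hamiltonian is $H=p\cdot f-\lambda\cdot G$.

### 2.3. *Basic definitions*

**Definition 2.1** A process $(\bar x,\bar u)$ together with an absolutely continuous arc $p$ is a *Legendre extremal* if

(i) $\bar u$ is left continuous on $(0,T]$, has right limits on $[0,T)$ and is continuous at $0$;

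(ii) there is $\lambda\in L^\infty$ such that $\lambda(t)\in\Lambda(t,\bar x(t),\bar u(t))$, $-\dot p=\nabla_xH$ and $\nabla_uH=0$ a.e.;

(iii) there are $\gamma>0$ and $\beta\geqslant0$ such that, a.e. along the process and for all $d\in\mathbb R^k$,

$$d\cdot\nabla^2_{uu}H\,d\leqslant-\gamma|d|^2+\beta\Big(|\nabla_uh\,d|^2+\sum_{i\leqslant m_g}\lambda_i(\nabla_ug_i\cdot d)^2\Big).\tag{2.1}$$

Condition (ii) is the differential part of the weak maximum principle. At a single time, (iii) says that $\nabla^2_{uu}H$ is negative definite on the common kernel of $\nabla_uh$ and the $\nabla_ug_i$ with $\lambda_i>0$.

**Definition 2.2** A time is a *junction point* if $t\mapsto I(t,\bar x(t),\bar u(t))$ is constant on no neighbourhood of it in $[0,T]$. Entry, exit and contact times are all included.

### 2.4. *Basic hypotheses*

Let $T_\varepsilon(t)=\{(x,u):|x-\bar x(t)|\leqslant\varepsilon,\ |u-\bar u(t)|\leqslant\varepsilon\}$. The basic hypotheses along a process are the following.

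(H1) The graph of $(\bar x,\bar u)$ is bounded, and $f$ and $G$ are real analytic near its closure.

(H2) There are $\varepsilon,\kappa>0$ such that, for almost every $t$,
$$\operatorname{dist}(u,U(t,x))\leqslant\kappa R(t,x,u)\quad\text{for all }(x,u)\in T_\varepsilon(t).$$

By Robinson (1976) and compactness, (H2) holds if the Mangasarian–Fromovitz condition with respect to $u$ holds on the closure of the graph. Constant rank conditions also imply it (Proposition 4.1).

### 2.5. *Auxiliary results from the literature*

Throughout, *subanalytic* means globally subanalytic. The following facts are in Bierstone & Milman (1988) and van den Dries & Miller (1996).

(S1) Sets defined by first order formulas from polynomials and restrictions of analytic functions to compact boxes are subanalytic. Subanalytic subsets of $\mathbb R$ are finite unions of points and intervals. Subanalytic multifunctions with non-empty values have subanalytic selections.

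(S2) A bounded function is subanalytic for small $t>0$ if and only if it is given there by a convergent power series in $t^{1/q}$, for some integer $q\geqslant1$.

(S3) For non-empty subanalytic $X$, $\dim(\overline X\setminus X)<\dim X$. If $E\subset\mathbb R\times\mathbb R^d$ is subanalytic and $\dim E\leqslant d$, then all but finitely many fibres $E_t$ have dimension less than $d$.

(S4) (Curve selection.) If $X$ is subanalytic, each point of $\overline X$ is the value at $0$ of an analytic curve that lies in $X$ for small $t>0$.

(S5) (Łojasiewicz inequality.) If $\varphi_1,\varphi_2$ are continuous and subanalytic on a compact set and $\varphi_1^{-1}(0)\subset\varphi_2^{-1}(0)$, then $|\varphi_1|\geqslant c_0|\varphi_2|^b$ for some $b\geqslant1$.

**Theorem 2.1** (Uniformization; Bierstone & Milman, 1988, Theorem 0.1). A compact subanalytic set is the image, under an analytic map, of a compact real analytic manifold of the same dimension.

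We also use McShane's formula $\inf_{y\in D_t}\{\varphi(t,y)+L|z-y|\}$. It extends a subanalytic function that is $L$-Lipschitz on each non-empty fibre $D_t$ to all $z$, preserving both properties.

**Theorem 2.2** (Kurdyka & Parusiński, 2006). Let $E\subset\mathbb R\times\mathbb R^d$ be subanalytic, with $\dim E_t<d$ for all $t$. Then $E$ is covered by finitely many sets $\{z''=\theta(t,z')\}$. For each of them, $(z',z'')\in\mathbb R^{d-1}\times\mathbb R$ are orthonormal coordinates independent of $t$, and $\theta$ is subanalytic and Lipschitz in $z'$, uniformly in $t$.

This is their Proposition 1.4, whose lower-dimensional cells are graphs of uniformly Lipschitz maps, followed by McShane's extension. See also Parusiński & Rainer (2023, Section 2).

## 3. Auxiliary technical results

The first lemma will exclude chattering. We prove it in full because the vector fields arising below are not known to consist of finitely many pieces that extend analytically, as those in Sussmann (1982) and Shen (2010) do. Its last step uses Tougeron's (1972) form of the implicit function argument and the classical Briot–Bouquet equation.

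**Lemma 3.1** Let $F:(0,\tau]\times\mathbb R^d\to\mathbb R^d$ be bounded, subanalytic and Lipschitz in $z$, uniformly in $t$. Then every absolutely continuous solution of $\dot z=F(t,z)$ on $[0,\tau]$ is subanalytic on some interval $[0,\tau']$, $\tau'>0$.

*Proof.* We use induction on $d$, the case $d=0$ being trivial. All statements concern small $t>0$. The Picard iterates $z_0=z(0)$, $z_j(t)=z(0)+\int_0^tF(s,z_{j-1}(s))\,ds$ are subanalytic by (S1) and (S2), and

$$z-z_j=O(t^{j+1}),\qquad \dot z_j-F(t,z_j)=O(t^j).\tag{3.1}$$

Let $\varphi(t,z)\geqslant0$ be subanalytic and uniformly Lipschitz in $z$. Then $\varphi(t,z(t))$ is either flat or bounded below by a power of $t$. Indeed, if it is not $O(t^N)$, neither is the subanalytic function $\varphi(t,z_N(t))$. The latter is then at least $2t^N$, so $\varphi(t,z(t))\geqslant t^N$ by (3.1).

Let $Q$ be a closed ball centred at $z(0)$, and let $\Gamma$ be the graph of $F$ over $(0,\tau]\times Q$. Theorem 2.1 gives a compact manifold $\mathcal M$ of dimension $d+1$ and an analytic map $(\pi,\Phi):\mathcal M\to\mathbb R^{d+1}\times\mathbb R^d$ with image $\overline\Gamma$. Let $E$ be the union of the critical values of $\pi$ and the closure of the projection of $\overline\Gamma\setminus\Gamma$ to $\mathbb R^{d+1}$. This set is compact and subanalytic, and $\dim E\leqslant d$ by Sard's theorem and (S3). Moreover, $\Phi=F\circ\pi$ outside $\pi^{-1}(E)$. Cover the part of $E$ over small $t>0$ as in Theorem 2.2.

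*Case 1: $z''(t)-\theta(t,z'(t))$ is flat for one of the covering sets.* Let $F'$ denote the first $d-1$ components of $F$. By induction, the solution of $\dot y=F'(t,y,\theta(t,y))$, $y(0)=z'(0)$, is subanalytic. Since $z'$ solves this equation up to a flat error, Gronwall's lemma shows that $z'-y$ is flat. Thus $\zeta=(y,\theta(t,y))$ is subanalytic and $z-\zeta$ is flat. The function $\zeta(t)-z(0)-\int_0^tF(s,\zeta(s))\,ds$ is then subanalytic and flat, hence zero. By uniqueness, $z=\zeta$.

*Case 2: none of these differences is flat.* Then $\operatorname{dist}(z(t),E_t)\geqslant c_0t^a$ for some $a\geqslant1$. As $z$ is Lipschitz, also $\operatorname{dist}((t,z(t)),E)\geqslant c_0t^a$. Cover $\mathcal M$ by finitely many compact coordinate balls. By (S5), $|\det\nabla\pi|\geqslant c_0\operatorname{dist}(\pi(\cdot),E)^b$ on each of them, for some $b\geqslant1$.

Fix an integer $j>2ab$. By (S1) and (S2), there are an integer $q$ and an arc $\chi(s)$ in one of the balls, analytic at $0$, with $\pi(\chi(s))=(s^q,z_j(s^q))$. By (3.1), the order $\omega$ of $\det\nabla\pi(\chi(s))$ at $0$ is at most $qab$. Hence $\mu:=qj>2\omega$. The matrix $P(s)=s^\omega\nabla\pi(\chi(s))^{-1}$ is analytic. By Taylor's formula, the equation

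$$\pi(\chi(s)+s^{\mu-\omega}\eta)=(s^q,z_j(s^q)+s^\mu\xi)$$

is equivalent, for $s\neq0$, to

$$\eta+s^{\mu-2\omega}P(s)\Theta(s,\eta)=P(s)(0,\xi),$$

with $\Theta$ analytic. The implicit function theorem gives an analytic solution $\eta(s,\xi)$ near the origin.

For small $s>0$ and small $\xi$, the point $(s^q,z_j(s^q)+s^\mu\xi)$ is outside $E$. The value of $F$ there is therefore $\Phi(\chi(s)+s^{\mu-\omega}\eta(s,\xi))$, which is analytic at $(0,0)$. Consequently,

$$\Psi(s,\xi)=s^{-\mu}\big[F(s^q,z_j(s^q)+s^\mu\xi)-\dot z_j(s^q)\big]$$

is an analytic function divided by a power of $s$. It is bounded for $s>0$, by (3.1) and the Lipschitz property, so it is analytic.

The substitution $z=z_j(t)+t^j\xi(s)$, $t=s^q$, turns the differential equation into $s\,d\xi/ds+\mu\xi=qs^q\Psi(s,\xi)$. This is solved by a fixed point of

$$\xi(\cdot)\mapsto qs^q\int_0^1\sigma^{\mu+q-1}\Psi(\sigma s,\xi(\sigma s))\,d\sigma.$$

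On a sufficiently small complex disc, this map is a contraction of a ball of bounded holomorphic functions that are real on the real axis. By uniqueness, $z(t)=z_j(t)+t^j\xi(t^{1/q})$, which is subanalytic. □

The second lemma will produce chattering. It combines Widman's (1971) hole-filling estimate with a shooting argument.

**Lemma 3.2** Let $\psi:[0,1]\times[-r,r]\to[0,\infty)$ be continuous, convex in $y$ and uniformly Lipschitz in $y$, with $\psi(t,0)=0$. Let $y_\pm$ be continuous on $(0,1]$, with $c_0t^N\leqslant\pm y_\pm(t)\leqslant r$, and suppose that

$$\psi(t,y)\geqslant t^{-8}y^2\quad\text{for }y\in Z(t):=[y_-(t),y_+(t)].$$

Then there are $T\in(0,1]$ and $y\in W^{4,\infty}([0,T])$, with $|y|<r$, such that

(i) $y$ and its first three derivatives vanish at $0$, and $-y^{(4)}\in\partial_y\psi(t,y)$ a.e.;

(ii) $y$ is the unique minimizer of $\int_0^T(\frac12\ddot Y^2+\psi(t,Y))\,dt$ among the $Y\in W^{2,2}$ with $|Y|\leqslant r$ and the same end values of $(Y,\dot Y)$;

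(iii) every interval $(0,\tau)$ contains a zero of $y$ and a time at which $y(t)\in\{y_-(t),y_+(t)\}$.

*Proof.* Extend $\psi$ to all $y\in\mathbb R$ by McShane's formula. It remains continuous, non-negative, convex and $L$-Lipschitz in $y$. For $\alpha\in\mathbb R$, let $y_\alpha$ minimize the integral in (ii) over $[0,1]$ subject only to

$$Y(0)=\dot Y(0)=\dot Y(1)=0,\qquad Y(1)=\alpha.$$

It exists and is unique by coercivity and strict convexity. It satisfies the Euler inclusion in (i), so $|y_\alpha^{(4)}|\leqslant L$. For bounded $\alpha$, the functions $y_\alpha$ are therefore relatively compact in $C^3$. Limits of minimizers are minimizers, so $\alpha\mapsto y_\alpha$ is continuous into $C^3$. Put

$$J_\alpha(t)=\int_0^t\big(\tfrac12\ddot y_\alpha^2+\psi(s,y_\alpha)\big)ds,\qquad\text{so that}\quad y_\alpha(t)^2\leqslant2J_\alpha(t).\tag{3.2}$$

Let $t_j=1/j$, $\Delta_j=[t_{j+1},t_j]$ and $h_j=t_j-t_{j+1}$. We claim that there is an absolute constant $\vartheta\in(0,1)$ such that

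$$y_\alpha(t)\in Z(t)\text{ on }\Delta_j\quad\Longrightarrow\quad J_\alpha(t_{j+1})\leqslant\vartheta J_\alpha(t_j).\tag{3.3}$$

Take a cut-off function $0\leqslant\chi\leqslant1$, equal to $0$ on $[0,t_{j+1}]$ and to $1$ on $[t_j,1]$, with $|\chi^{(i)}|\leqslant Ch_j^{-i}$ for $i=1,2$. Convexity gives $\psi(t,\chi y_\alpha)\leqslant\psi(t,y_\alpha)$. Comparing $y_\alpha$ with $\chi y_\alpha$ yields

$$J_\alpha(t_j)\leqslant C\int_{\Delta_j}\big(\ddot y_\alpha^2+h_j^{-2}\dot y_\alpha^2+h_j^{-4}y_\alpha^2+\psi(t,y_\alpha)\big)dt.$$

By interpolation, the integral of the second term is bounded by a constant times those of the first and third. Since $t^2\leqslant2h_j$ on $\Delta_j$, the third term is at most $16\psi(t,y_\alpha)$. Hence $J_\alpha(t_j)\leqslant C(J_\alpha(t_j)-J_\alpha(t_{j+1}))$, which proves (3.3).

Let $\mathcal A$ be the set of $\alpha$ such that $y_\alpha(t)\in Z(t)$ for all small $t>0$. It contains $0$. For $\alpha\in\mathcal A$, (3.3) gives a constant $K$ with $J_\alpha(t_j)<K\vartheta^j$ for all $j$. Thus $y_\alpha$ is flat, and its first three derivatives vanish at $0$. In particular $|\alpha|\leqslant L/24$, so $\mathcal A$ is bounded.

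The set $\mathcal A$ is also open. Given $\alpha$ and $K$ as above, choose $j_0$ such that $2K\vartheta^j\leqslant\min_{\Delta_j}y_\pm^2$ for all $j\geqslant j_0$. For $\alpha'$ near $\alpha$, one has $J_{\alpha'}(t_{j_0})<K\vartheta^{j_0}$. Whenever $J_{\alpha'}(t_j)<K\vartheta^j$ with $j\geqslant j_0$, (3.2) places $y_{\alpha'}(t)$ in $Z(t)$ on $\Delta_j$, and (3.3) gives the same inequality for $j+1$. So $\alpha'\in\mathcal A$.

Take $y=y_{\alpha_*}$, where $\alpha_*=\sup\mathcal A$. By continuity, (i) holds. Since $\alpha_*\notin\mathcal A$, $y(t)$ lies outside $Z(t)$ at arbitrarily small times. If $y>0$ on some interval $(0,\tau)$, then $y^{(4)}\leqslant0$ there, and four integrations give $y\leqslant0$, a contradiction. The case $y<0$ is symmetric. So zeros of $y$ accumulate at $0$, and (iii) follows from the intermediate value theorem. Finally, restrict $y$ to an interval $[0,T]$ on which $|y|<r$. The restriction inherits (ii). □

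## 4. Problems satisfying the uniform range condition

**Definition 4.1** The *uniform range condition* (URC) holds along a process if there are $\varepsilon,M>0$ with the following property. For almost every $t$, every $(x,u)\in T_\varepsilon(t)$ with $u\in U(t,x)$, and every $\xi\in\mathbb R^n$, there is $d\in\mathbb R^k$ such that

$$\nabla_xG^I(t,x,u)\,\xi+\nabla_uG^I(t,x,u)\,d=0,\qquad|d|\leqslant M|\xi|,\tag{4.1}$$

where $I=I(t,x,u)$.

Under the Mangasarian–Fromovitz condition, the control can respond to a change of state so that the constraints stay satisfied. URC asks that it can keep all the active ones active, to first order.

The next proposition relates URC to constant rank. Its error bound is of a known type; compare Mehlitz & Minchenko (2020).

**Proposition 4.1** Assume (H1). Suppose that there are $\varepsilon,\sigma>0$ such that the following holds for almost every $t$ and every $J\subset\{i:G_i(t,\bar x(t),\bar u(t))\geqslant-\varepsilon\}$ containing the equality indices. On $T_\varepsilon(t)$, the matrices $\nabla_uG^J$ and $\nabla_{x,u}G^J$ have the same constant rank, and the non-zero singular values of $\nabla_uG^J$ are at least $\sigma$. Then (H2) and URC hold.

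*Proof.* In a smaller tube the remaining constraints are inactive. Equality of ranks gives (4.1) with $d=-(\nabla_uG^I)^+\nabla_xG^I\xi$.

For the largest $J$, integrate $du=-(\nabla_uG^J)^+\nabla_xG^J\,dx$ along the segment from $\bar x(t)$ to $x$. This keeps $G^J$ constant, so $\operatorname{dist}(\bar u(t),U(t,x))\leqslant C|x-\bar x(t)|$. Hence, for $(x,u)$ in a still smaller tube, a point $w\in U(t,x)$ nearest to $u$ is as close to $u$ as we wish.

The relaxed constant rank qualification holds at $w$ (Janin, 1984; Minchenko & Stakhovski, 2011). Thus $u-w=\nabla_uG(t,x,w)^T\lambda$ with $\lambda\in\Lambda(t,x,w)$. By Carathéodory's theorem, the inequality gradients used may be taken independent modulo the equality gradients. The least-norm multiplier supported on these inequalities and the equalities has the same inequality components, so we may assume $|\lambda|\leqslant|u-w|/\sigma$. Then

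$$|u-w|^2=\lambda\cdot\nabla_uG(t,x,w)(u-w)\leqslant\sigma^{-1}|u-w|\big(R(t,x,u)+C|u-w|^2\big).$$

Absorbing the last term gives (H2). □

**Remark 4.1** When their second control $v$ is absent, RC and CRC of Andreani *et al.* (2020, Definitions 4.1, 4.2 and 5.1) imply the assumption of Proposition 4.1. For RC this is immediate. Under CRC, the selected constraints and the inactive ones with small slack have uniformly independent control gradients. The full gradients of the other active constraints are combinations of those of the selected equalities.

**Example 4.1** URC does not require constant rank. It holds for all constraints that are independent of $x$. It also holds on bounded sets for $g=(-u,\ x^3-u)$, since both constraints are active only at the origin, where $\nabla_xg=0$. The rank of $\nabla_{x,u}g$ changes there.

Multipliers need not be unique under URC. Nevertheless, the next lemma shows that the right-hand side of the adjoint equation is a Lipschitz function of $(x,p)$. The underlying idea is the familiar one that a function which is both semiconvex and semiconcave is $C^{1,1}$ (Cannarsa & Sinestrari, 2004).

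**Lemma 4.1** Assume (H1), (H2) and URC along $(\bar x,\bar u)$. Let $t_0\in[0,T)$ and $x_0=\bar x(t_0)$, and suppose that $u_0=\bar u(t_0+)$ exists. Fix $p_0\in\mathbb R^n$, $N,\gamma>0$ and $\beta\geqslant0$. Let $\mathcal K_r$ be the set of $(t,x,p,u,\lambda)$ satisfying (2.1) and

$$0<t-t_0\leqslant r,\qquad|x-x_0|,\ |p-p_0|,\ |u-u_0|\leqslant r,\qquad|\lambda|\leqslant N,$$
$$u\in U(t,x),\qquad\lambda\in\Lambda(t,x,u),\qquad\nabla_uH=0.$$

Write $q=\nabla_xH$. There are $r,L>0$ such that, for almost every $t$, any two elements of $\mathcal K_r$ with this $t$ satisfy

$$|u-u'|+|q-q'|\leqslant L(|x-x'|+|p-p'|).\tag{4.2}$$

*Proof.* We omit $t$; no constant depends on it. Let $Q=\{|y-x_0|\leqslant r_0,\ |w-u_0|\leqslant r_0\}$. We first take $r_0$ small and then $r$ much smaller. In particular, $Q\subset T_\varepsilon(t)$. Fix an element of $\mathcal K_r$.

*Step 1: an upper estimate.* Consider the function of $(y,w)$

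$$\hat H=p\cdot f-\lambda\cdot G-\tfrac\beta2\Big(|h|^2+\sum_{i\leqslant m_g}\lambda_ig_i^2\Big).$$

At $(x,u)$ it has value $p\cdot f(x,u)$ and gradient $(q,0)$, and its control Hessian is at most $-\gamma$ times the identity. For small $r_0$, $\beta|g_i|\leqslant2$ on $Q$ whenever $\lambda_i>0$. So $\hat H\geqslant p\cdot f$ at the feasible points of $Q$. At these points, Taylor's formula gives

$$p\cdot f(y,w)\leqslant p\cdot f(x,u)+q\cdot(y-x)+C|y-x|^2-\tfrac\gamma4|w-u|^2.\tag{4.3}$$

*Step 2: a lower estimate.* For $|y-x_0|<6r$, define

$$\varphi(y)=\max\{p\cdot f(y,w):w\in U(y),\ |w-u_0|\leqslant r_0\}.$$

By (H2), $U(y)$ has a point within $Cr$ of $u$. By (4.3), every maximizer $w$ then satisfies $|w-u|^2\leqslant Cr$, so $(y,w)$ is interior to $Q$. By compactness, $\varphi$ is upper semicontinuous.

At such a point put $K=-(\nabla_uG^I)^+\nabla_xG^I$. By URC, $|K|\leqslant M$, and $R(y+\xi,w+K\xi)\leqslant C|\xi|^2$ for all $\xi$ so small that the inactive constraints stay inactive. Applying (H2), we obtain

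$$\varphi(y+\xi)\geqslant\varphi(y)+p\cdot(\nabla_xf+\nabla_uf\,K)\xi-C|\xi|^2$$

for small $\xi$. The admissible size of $\xi$ depends on $y$, but $C$ does not.

Thus $\varphi+C|\cdot|^2$ has a local supporting affine function at every point, and this makes it convex. Otherwise, subtract its chord on a segment where convexity fails, and take the first point at which the positive maximum is attained. The supporting function there must be constant along the segment, so the maximum is also attained earlier, a contradiction.

By (4.3), $\varphi(x)=p\cdot f(x,u)$, and the slope in the lower estimate at $x$ must be $q$. By convexity, for every $y$ in the ball and every corresponding maximizer $w$,

$$p\cdot f(y,w)\geqslant p\cdot f(x,u)+q\cdot(y-x)-C|y-x|^2.\tag{4.4}$$

*Step 3: comparison.* Take a second element and put $\delta=|x-x'|+|p-p'|\leqslant4r$. Combine (4.4), inequality (4.3) for the first element at $(x',u')$, and (4.3) for the second element at $(y,w)$. The result is

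$$
\begin{aligned}
&(q-q')\cdot(y-x')+\tfrac\gamma4\big(|u-u'|^2+|w-u'|^2\big)\\
&\qquad\leqslant(p-p')\cdot\big(f(y,w)-f(x',u')\big)+C(\delta^2+|y-x'|^2).
\end{aligned}
$$

The first term on the right is at most $C\delta(|y-x'|+|w-u'|)$. By Young's inequality,

$$(q-q')\cdot(y-x')+\tfrac\gamma4|u-u'|^2\leqslant C(\delta^2+|y-x'|^2).$$

Taking $y=x'$ bounds $|u-u'|$. To bound $|q-q'|$, take $y-x'$ in the direction of $q-q'$, with length $\delta$, or with length tending to zero if $\delta=0$. □

**Theorem 4.1** Let $(\bar x,\bar u,p)$ be a Legendre extremal along which (H1), (H2) and URC hold. Then

(i) $\bar x$, $\bar u$ and $p$ are subanalytic, hence analytic outside a finite set of times, at which they have convergent one-sided Puiseux expansions;

(ii) there are finitely many junction points;

(iii) any Legendre extremal with the same state, control and adjoint at $t=0$ coincides with $(\bar x,\bar u,p)$ on an initial interval.

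*Proof.* Fix $t_0\in[0,T)$. Apply Lemma 4.1 with $p_0=p(t_0)$, $N\geqslant\|\lambda\|_\infty$ and the constants of Definition 2.1. The set $\mathcal K_r$ is bounded and subanalytic. It contains $(t,\bar x(t),p(t),\bar u(t),\lambda(t))$ for almost every $t>t_0$ near $t_0$. Among these times, those for which (4.2) fails or the fibre is empty form a subanalytic null set, hence a finite set. Choose an interval $(t_0,t_0+\tau]$ avoiding it.

Over this interval, $u$ and $q$ are single-valued subanalytic functions on the projection of $\mathcal K_r$ to $(t,x,p)$. They are bounded and uniformly Lipschitz in $(x,p)$. The same is true of $F=(f(t,x,u),-q)$. Extend the components of $F$ by McShane's formula and truncate them to keep them bounded.

The pair $(\bar x,p)$ solves $\dot z=F(t,z)$, so it is subanalytic to the right of $t_0$ by Lemma 3.1. Then $\bar u$ agrees a.e. with a subanalytic function. By Definition 2.1(i), it agrees with it everywhere on a smaller open interval with left end $t_0$.

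Lemma 4.1 is pointwise in time, so it holds equally to the left of any $t_0\in(0,T]$, and Lemma 3.1 applies there after reversing time. Compactness of $[0,T]$ gives (i). The sets $\{t:g_i(t,\bar x(t),\bar u(t))=0\}$ are then subanalytic, which gives (ii).

For (iii), choose $N,\gamma,\beta$ valid for both extremals. Near $0$ both solve the same Lipschitz equation, and their controls are the same function of $(t,x,p)$. □

## 5. Necessity of the uniform range condition

Throughout this section $G$ is independent of $t$ and $u_0\in U(x_0)$. We assume that $G$ is analytic and that the inequality in (H2) holds on a neighbourhood of $(x_0,u_0)$. We say that *URC holds at* $(x_0,u_0)$ if (4.1) is solvable, with a common $M$, at all feasible points of some neighbourhood.

A *problem with constraints $G$* is a problem (P) with analytic data whose only mixed constraints are $g(x,u)\leqslant0$ and $h(x,u)=0$. Its state and control may have components in addition to $x$ and $u$. These affect neither (H2) nor URC.

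**Definition 5.1** The point $(x_0,u_0)$ is a *chattering point* if some problem with constraints $G$ has a Legendre extremal with $(\bar x(0),\bar u(0))=(x_0,u_0)$ whose junction points accumulate at $0$. It is a *branching point* if some such problem has two Legendre extremals starting there, with the same initial state, control and adjoint, that coincide on no initial interval.

### 5.1. *A family of test problems*

Fix a compact product of balls $Q$ centred at $(x_0,u_0)$ inside the neighbourhood above. Choose $\rho_0>0$ such that $|\nabla^2(\lambda\cdot G)|\leqslant\frac12$ on $Q$ whenever $|\lambda|\leqslant\rho_0$. Call $(u,\lambda)$ a *KKT pair* for $(x,c)\in\mathbb R^n\times\mathbb R^k$ if

$$(x,u)\in Q,\quad u\in U(x),\quad\lambda\in\Lambda(x,u),\quad|\lambda|\leqslant\rho_0,\quad c-u=\nabla_uG(x,u)^T\lambda.$$

For such a pair and any feasible $(x',u')\in Q$, Taylor's formula for $\lambda\cdot G$ gives

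$$
\begin{aligned}
\tfrac12|u'-c|^2\geqslant{}&\tfrac12|u-c|^2+\lambda\cdot\nabla_xG(x,u)(x'-x)-\tfrac14|x'-x|^2\\
&+\tfrac14|u'-u|^2-\lambda\cdot G(x',u').
\end{aligned}\tag{5.1}
$$

Here $-\lambda\cdot G(x',u')\geqslant0$.

For small $r$, every $(x,c)$ with $|x-x_0|,|c-u_0|\leqslant2r$ has a KKT pair. Indeed, $\operatorname{dist}(c,U(x))\leqslant Cr$ by (H2). At a nearest point $u$, (H2) and exact penalization (Clarke, 1983, Proposition 2.4.3) give a multiplier with $|\lambda|\leqslant\kappa|c-u|$. Fix such an $r$.

By (5.1) with $x'=x$, the first component of every KKT pair is the unique nearest point, which we denote by $\Pi(x,c)$. The KKT pairs have compact graph, so $\Pi$ is continuous. It is also subanalytic. Put $W(x,c)=\frac12|\Pi(x,c)-c|^2$.

Now let $|x-x_0|,|c-u_0|\leqslant r$, let $(u,\lambda)$ be a KKT pair for $(x,c)$, and let $e\in\mathbb R^n$ be a unit vector. For $|y|\leqslant r$ define

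$$u_y=\Pi(x+ye,c),\qquad\ell=\lambda\cdot\nabla_xG(x,u)e,$$
$$\psi(y)=W(x+ye,c)-W(x,c)-\ell y+\tfrac12y^2.$$

Then $\psi(0)=0$ and, by (5.1),

$$\psi(y)\geqslant\tfrac14|u_y-u|^2-\lambda\cdot G(x+ye,u_y)\geqslant0.\tag{5.2}$$

Moreover, $\psi$ is convex and uniformly Lipschitz, and for $|y|<r$,

$$\partial\psi(y)=\{y-\ell+\lambda'\cdot\nabla_xG(x+ye,u_y)e:\ (u_y,\lambda')\text{ is a KKT pair for }(x+ye,c)\}.\tag{5.3}$$

Indeed, by (5.1) each number on the right is the slope of a supporting line, and these numbers are bounded. They form a non-empty compact interval with closed graph in $y$. Passing to the limit from points of differentiability shows that this interval contains both one-sided derivatives.

The property that produces chattering is the following, where $-r\leqslant y_-<0<y_+\leqslant r$ and $\delta>0$:

$$\delta\psi(y)\geqslant y^2\ \text{ on }[y_-,y_+],\qquad I(x,u)\not\subset I(x+ye,u_y)\ \text{ for }y=y_-\text{ and }y=y_+.\tag{5.4}$$

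**Lemma 5.1** Let $e$ be a unit vector, and let $x^\circ,c,u^\circ,\lambda^\circ$ be analytic on a neighbourhood of $[0,1]$, with $(x^\circ(0),u^\circ(0))=(x_0,u_0)$. Assume that, on $[0,1]$, $|x^\circ-x_0|,|c-u_0|\leqslant r$ and $(u^\circ,\lambda^\circ)$ is a KKT pair for $(x^\circ,c)$. Assume also that (5.4) holds for $t\in(0,1]$ with $\delta=t^8$ and continuous $y_\pm(t)$ satisfying $|y_\pm(t)|\geqslant c_0t^N$.

Write $Y=e\cdot(x-x^\circ(t))$. Then, for suitable $T$ and fixed end values of $(x,a)$, the problem

$$
\begin{array}{ll}
\text{minimize}&\displaystyle\int_0^T\Big(\tfrac12w^2+\tfrac12|u-c(t)|^2+\tfrac12Y^2-\ell(t)Y\Big)dt\\[2mm]
\text{subject to}&\dot x=\dot x^\circ(t)+ae,\quad\dot a=w,\quad g(x,u)\leqslant0,\quad h(x,u)=0
\end{array}\tag{5.5}
$$

has a strict strong local minimizer starting at $(x_0,u_0)$ whose junction points accumulate at $0$. It is a Legendre extremal with continuous control, cost multiplier $1$, $\gamma=\frac12$ and $\beta=0$. Furthermore, $(x_0,u_0)$ is a branching point.

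Problem (5.5) takes the form (P) when the running cost is integrated by one more state, whose adjoint is $-1$.

*Proof.* The function $\psi(t,y)$ associated with the curve satisfies the assumptions of Lemma 3.2. Take $T$ and $y$ from that lemma and set

$$\bar x=x^\circ+ye,\qquad\bar a=\dot y,\qquad\bar u=\Pi(\bar x,c),\qquad\bar w=\ddot y.$$

Prescribe the end values of $(\bar x,\bar a)$. Every competing process has $x=x^\circ+Ye$ and $\ddot Y=w$. If $|Y|\leqslant r$, its cost is at least

$$\int_0^T\big(\tfrac12\ddot Y^2+\psi(t,Y)+W(x^\circ,c)\big)dt,$$

with equality exactly when $u=\Pi(x,c)$ a.e. Strict strong local optimality follows from Lemma 3.2(ii).

By (5.3), Lemma 3.2(i) and measurable selection, there is a measurable $\lambda(t)$ such that $(\bar u,\lambda)$ is a KKT pair for $(\bar x,c)$ and

$$-y^{(4)}=y-\ell+\lambda\cdot\nabla_xG(\bar x,\bar u)e\quad\text{a.e.}$$

Define the adjoints of $x$ and $a$ by

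$$\dot p=(y-\ell)e+\nabla_xG(\bar x,\bar u)^T\lambda,\qquad p(0)=0,\qquad p_a=\ddot y.$$

Since $y^{(3)}(0)=0$, we have $p\cdot e=-y^{(3)}=-\dot p_a$. So both adjoint equations hold. The stationarity conditions are $p_a=\bar w$ and $c-\bar u=\nabla_uG^T\lambda$, which hold by construction. By the choice of $\rho_0$, (2.1) holds for the control $(u,w)$ with $\gamma=\frac12$ and $\beta=0$.

By analyticity, $I(x^\circ(t),u^\circ(t))$ is a constant set $I$ for small $t>0$. At the small positive zeros of $y$, the active set of the minimizer is $I$. At times when $y=y_\pm$, it does not contain $I$, by (5.4). Both kinds of times accumulate at $0$, and hence so do the junction points.

The same formulas with $y\equiv0$ and $\lambda=\lambda^\circ$ define a second Legendre extremal with the same initial state, control and adjoint. This proves branching. □

### 5.2. *The linear case*

**Theorem 5.1** Let $G(x,u)=Ax+Bu-b$ satisfy the error bound in (H2) near the feasible point $(x_0,u_0)$, and let $I=I(x_0,u_0)$. Then $(x_0,u_0)$ is a chattering point if and only if

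$$\operatorname{range}A^I\not\subset\operatorname{range}B^I.$$

In that case, chattering occurs for the minimizer of a time-invariant convex linear-quadratic problem (5.5).

*Proof.* Nearby active sets are subsets of $I$. So the range inclusion implies URC, and Theorem 4.1, applied on a short interval, excludes chattering.

If the inclusion fails, there are unit vectors $\nu$ and $e$ with $(B^I)^T\nu=0$ and $\sigma:=\nu\cdot A^Ie>0$. Then $|G^I(x_0+ye,u)|\geqslant\sigma|y|$ for every $u$. Let $\lambda$ have the entry $\rho$ at each active inequality and $0$ elsewhere, and put $c=u_0+B^T\lambda$. For small $\rho>0$, $(u_0,\lambda)$ is a KKT pair for $(x_0,c)$, and (5.2) gives $\psi(y)\geqslant\rho\sigma|y|$. Lemma 5.1 applies to the constant curve, with $y_\pm(t)=\pm\min\{r,\rho\sigma\}t^8$. □

**Example 5.1** Consider

$$\text{minimize }\ \tfrac12\int_0^T\big(u_1^2+(u_2+1)^2\big)dt,\qquad\dot x_1=x_2,\quad\dot x_2=u_1,\quad\pm x_1-u_2\leqslant0.$$

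The Mangasarian–Fromovitz condition holds and all Jacobians of the constraints are constant. However, their rank is $1$ in $u$ and $2$ in $(x,u)$. For equalities, this same discrepancy destroys the maximum principle in Andreani *et al.* (2020, Example 4.1). Here the principle holds, and the discrepancy causes chattering.

Indeed, minimizing in $u_2$ gives $u_2=|x_1|$. Lemma 3.2 applies with $\psi=|y|+y^2/2$ and $y_\pm=\pm t^8$. So, for suitable $T$ and fixed end values, the optimal process has infinitely many junction points. The oscillation in this particular example is classical: without the term $y^2/2$, the Euler equation is $y^{(4)}=-\operatorname{sign}y$, as in Fuller (1963) and Berkovitz & Pollard (1967).

### 5.3. *The non-linear case*

For non-linear constraints, URC can fail without $\psi$ having a corner anywhere. The process must then approach $(x_0,u_0)$ along a curve on which the constant in (4.1) blows up.

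**Theorem 5.2** Let $G$ be independent of $t$. Assume that it is analytic and satisfies the error bound in (H2) near the feasible point $(x_0,u_0)$. The following are equivalent:

(a) URC fails at $(x_0,u_0)$;

(b) $(x_0,u_0)$ is a chattering point;

(c) $(x_0,u_0)$ is a branching point.

When they hold, the chattering extremal can be taken to be a strict strong local minimizer of a problem (5.5), with the properties stated in Lemma 5.1.

*Proof.* If URC holds, Theorem 4.1 applies on a short initial interval and excludes (b) and (c). Assume (a). It suffices to construct a curve as in Lemma 5.1.

*Step 1: points where the constant is large.* There is a coordinate vector $e$ with the following property. For arbitrarily large $M$, there is a feasible $(x,u)$ within $1/M$ of $(x_0,u_0)$ at which (4.1) has no solution for $\xi=e$. Otherwise URC would follow by linearity.

Fix such an $M$ and such a point. Put $I=I(x,u)$, $A=\nabla_xG^I(x,u)$ and $B=\nabla_uG^I(x,u)$. Separating $Ae$ from the compact convex set $\{Bd:|d|\leqslant M\}$ gives a unit vector $\nu$ with

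$$2\sigma:=\nu\cdot Ae-M|B^T\nu|>0.$$

By Taylor's formula for $\nu\cdot G^I$, there is $y_0\in(0,r]$ such that

$$|G^I(x+ye,u+d)|\geqslant\sigma|y|\quad\text{whenever }|y|\leqslant y_0,\ |d|\leqslant M|y|.\tag{5.6}$$

*Step 2: verification of (5.4).* Let $\lambda$ have the entry $\rho$ at each active inequality and $0$ elsewhere, and put $c=u+\nabla_uG(x,u)^T\lambda$. Take $M$ large and $0<\rho\leqslant\min\{y_0,1/M\}$. Then $|x-x_0|,|c-u_0|\leqslant r$, and $(u,\lambda)$ is a KKT pair for $(x,c)$. At feasible points, $-\lambda\cdot G\geqslant\rho|G^I|$. By (5.2) and (5.6), for $0<|y|\leqslant y_0$ one of two alternatives holds:

(α) $|u_y-u|>M|y|$, and $\psi(y)\geqslant M^2y^2/4$;

(β) $|u_y-u|\leqslant M|y|$, some constraint in $I$ is inactive at $(x+ye,u_y)$, and $\psi(y)\geqslant\rho\sigma|y|$.

In either case, $\psi(y)\geqslant M^2y^2/4$ for sufficiently small $|y|$.

On the other hand, (H2) gives $W(x+ye,c)\leqslant C(y^2+\rho^2)$, and $|\ell|\leqslant C\rho$. Therefore $\psi(\pm y_0)\leqslant Cy_0^2$, with $C$ independent of $M$. For large $M$ this is less than $M^2y_0^2/8$.

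Let $y_+\in(0,y_0)$ and $y_-\in(-y_0,0)$ be the points nearest to $0$ at which $\psi(y)=M^2y^2/8$. At these points (α) is impossible, so (β) holds. This proves (5.4) with $\delta=8/M^2$.

*Step 3: an analytic curve.* Consider all $(x,c,u,\lambda,y_-,y_+,\delta)$ such that $|x-x_0|,|c-u_0|\leqslant r$, $(u,\lambda)$ is a KKT pair for $(x,c)$, $0<\delta\leqslant1$, and (5.4) holds. By (S1), they form a bounded subanalytic set. Letting $M\to\infty$ in Step 2 shows that its closure contains a point with $(x,u,\delta)=(x_0,u_0,0)$.

By (S4), an analytic curve enters the set from that point. Replace its parameter by $\varepsilon t^8$, with $\varepsilon$ small. The curve is then analytic on a neighbourhood of $[0,1]$, lies in the set for $t\in(0,1]$, and satisfies $\delta(t)\leqslant t^8$. The analytic functions $y_\pm$ do not vanish on $(0,1]$, so $|y_\pm(t)|\geqslant c_0t^N$ for some $N$. Lemma 5.1 now gives (b), (c) and the last assertion. □

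**Example 5.2** The uniformity in URC cannot be dropped. Let

$$g_{1,2}(x,u)=-u_1\pm(x_1^3u_2+x_1^2x_2).$$

The Mangasarian–Fromovitz condition holds everywhere. The range inclusion holds at every feasible point, because $\nabla_ug$ is invertible for $x_1\neq0$ and $\nabla_xg=0$ for $x_1=0$. But at $x=(x_1,0)$, $u=0$, with $x_1\neq0$, the equation in (4.1) for $\xi=(0,1)$ forces $d_2=-1/x_1$. So URC fails at the origin, which is a chattering point by Theorem 5.2.

## 6. Concluding remarks

The constant rank and Mangasarian–Fromovitz conditions give the same weak maximum principle, but they have different consequences for its solutions. For analytic time-independent constraints with an error bound, a uniform form of the range inclusion of Andreani *et al.* (2020) is exactly what excludes chattering and branching of Legendre extremals. It can be checked on the constraints alone, and it justifies the assumption of finitely many arcs made in shooting methods.

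The hypothesis that the control has one-sided limits is needed in Theorem 4.1(i). Fuller's problem with the constraint $u^2=1$ satisfies all the other assumptions, and its optimal control switches infinitely often.

Three matters are not settled here. We give no bound on the number of junction points. The converse is proved only for time-independent constraints, and it uses an additional free control. Abstract constraints $v(t)\in V(t)$ are covered only when they can be written among the analytic constraints $G$.

## References

Andreani, R., de Oliveira, V. A., Pereira, J. T. & Silva, G. N. (2020) A weak maximum principle for optimal control problems with mixed constraints under a constant rank condition. *IMA J. Math. Control Inform.*, doi:10.1093/imamci/dnz036.

Berkovitz, L. D. & Pollard, H. (1967) A non-classical variational problem arising from an optimal filter problem. *Arch. Rational Mech. Anal.*, **26**, 281–304.

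Bierstone, E. & Milman, P. D. (1988) Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, **67**, 5–42.

Bonnans, J. F. & Hermant, A. (2009) Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, **26**, 561–598.

Brunovský, P. (1980) Regular synthesis for the linear-quadratic optimal control problem with linear control constraints. *J. Differential Equations*, **38**, 344–360.

Cannarsa, P. & Sinestrari, C. (2004) *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Boston: Birkhäuser.

Clarke, F. H. (1983) *Optimization and Nonsmooth Analysis*. New York: Wiley.

Clarke, F. H. & de Pinho, M. R. (2010) Optimal control problems with mixed constraints. *SIAM J. Control Optim.*, **48**, 4500–4524.

van den Dries, L. & Miller, C. (1996) Geometric categories and o-minimal structures. *Duke Math. J.*, **84**, 497–540.

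Fuller, A. T. (1963) Study of an optimum non-linear control system. *J. Electronics Control*, **15**, 63–71.

Han, L. & Pang, J.-S. (2010) Non-Zenoness of a class of differential quasi-variational inequalities. *Math. Program.*, **121**, 171–199.

Janin, R. (1984) Directional derivative of the marginal function in nonlinear programming. *Math. Program. Stud.*, **21**, 110–126.

Kurdyka, K. & Parusiński, A. (2006) Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.*, **43**, 137–177.

Li, A. & Ye, J. J. (2016) Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints. *Set-Valued Var. Anal.*, **24**, 449–470.

Malanowski, K. & Maurer, H. (1996) Sensitivity analysis for parametric control problems with control-state constraints. *Comput. Optim. Appl.*, **5**, 253–283.

Mehlitz, P. & Minchenko, L. I. (2020) R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization. arXiv:2005.06768.

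Minchenko, L. & Stakhovski, S. (2011) On relaxed constant rank regularity condition in mathematical programming. *Optimization*, **60**, 429–440.

Moreira, R. B. & de Oliveira, V. A. (2026) A new constraint qualification for mixed constrained optimal control. arXiv:2605.16021.

Pang, J.-S. & Shen, J. (2007) Strongly regular differential variational systems. *IEEE Trans. Automat. Control*, **52**, 242–255.

Parusiński, A. & Rainer, A. (2023) Uniform extension of definable $C^{m,\omega}$-Whitney jets. arXiv:2306.09156.

de Pinho, M. R. & Ilchmann, A. (2002) Weak maximum principle for optimal control problems with mixed constraints. *Nonlinear Anal.*, **48**, 1179–1196.

de Pinho, M. R. & Rosenblueth, J. F. (2008) Necessary conditions for constrained problems under Mangasarian–Fromowitz conditions. *SIAM J. Control Optim.*, **47**, 535–552.

Robbins, H. (1980) Junction phenomena for optimal control with state-variable inequality constraints of third order. *J. Optim. Theory Appl.*, **31**, 85–99.

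Robinson, S. M. (1976) Stability theory for systems of inequalities, Part II: differentiable nonlinear systems. *SIAM J. Numer. Anal.*, **13**, 497–513.

Shen, J. (2010) Robust non-Zenoness of piecewise analytic systems with applications to complementarity systems. *Proc. 2010 American Control Conference*, 148–153.

Sussmann, H. J. (1982) Bounds on the number of switchings for trajectories of piecewise analytic vector fields. *J. Differential Equations*, **43**, 399–418.

Tougeron, J.-C. (1972) *Idéaux de fonctions différentiables*. Berlin: Springer.

Widman, K.-O. (1971) Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, **5**, 299–308.
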